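# A direct proof that influence spread in the independent cascade model is #P-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Chen and Wang (2012) proved that exactly computing the influence spread of a seed set in the independent cascade model is #P-hard. Their proof rests on the hardness of counting $s$-$t$ connected subgraphs, and a later proof rests on the hardness of counting independent sets in bipartite graphs. In this article we prove the theorem by one short reduction from #SAT. We turn a formula into a four-layer acyclic graph with one seed and propagation probabilities $1/2$ and $1$, and read the number of satisfying assignments from one digit of the rescaled spread. The proof uses no intermediate counting problem and no interpolation. Hardness when all probabilities equal $1/2$, and the two counting results that the earlier proofs assume, follow as corollaries.

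**Keywords** Influence spread · Independent cascade model · #P-hardness · Network reliability

## 1 Introduction

A viral marketing campaign gives a product to a few people and relies on them to persuade others. To compare two choices of these initial users, or *seeds*, one needs to know how many people each choice will reach. Kempe et al. (2003) studied this question in the *independent cascade* (IC) model, where each newly persuaded person gets one random attempt at each neighbor. The expected number of people reached is the *influence spread*. Their greedy algorithm for selecting seeds estimates the spread by simulation, and they asked whether it can be computed exactly and efficiently.

Wang et al. (2012, Theorem 1), in the journal version of Chen et al. (2010), showed that the computation is #P-hard. They observed that attaching a new node to a node $t$ raises the spread by the probability that $t$ is reached. Computing that probability is the $s$-$t$ connectedness problem of Valiant (1979).

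This argument is short, but all of the difficulty lies in Valiant's theorem, which is itself proved through a chain of reductions. A reader who wants to see why influence spread is hard has to follow that chain back to satisfiability.

### 1.1 Our contribution

We give a complete proof that starts from #SAT, the problem of counting the satisfying assignments of a formula. It consists of one graph and one expectation, and it calls the spread oracle once. It establishes the theorem in full, since the hard instances form a special case of the problem: one seed, an acyclic graph of four layers, and probabilities $1/2$ and $1$.

The idea is to let the seed activate a uniformly random set of literals. A cascade cannot enforce that this set is a consistent assignment, and we do not try to make it do so. We only arrange that the *number* of nodes activated next reveals whether the set is a satisfying assignment. A final node escapes $j$ active in-neighbors with probability $2^{-j}$, so different values of this number are recorded in different digits of the spread.

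### 1.2 Related work

The closest proof is that of Požar (2026, Theorem 2.1), who shows that the spread is hard to compute after only three steps. He places a bipartite graph between a source and a sink and appeals to the hardness of counting its independent sets. That result is due to Provan and Ball (1983), who derive it by interpolation from the hardness of counting vertex covers. Our graph has the same four layers and the same pattern of probabilities as Požar's. The difference is that we construct the middle layers explicitly from a formula, so neither of those hardness results is needed.

Several authors have shortened other parts of the classical chain. Briquel and Koiran (2009) give many-one reductions from the permanent to counting bipartite independent sets. Faben (2008) reduces satisfiability to such counts modulo an integer. Laakkonen et al. (2023) use the ZH-calculus to reduce #SAT to its monotone, 2-CNF and bipartite variants. Bannach et al. (2025, 2026) reduce #SAT to a difference of two #2SAT counts, the later paper through inclusion-exclusion and parity constraints. The earlier paper also treats monotone formulas and merges the two calls into one. Proofs of Theorem 1 assembled from these works still need a further reduction to reach influence spread.

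The devices we use are old. Viewing an assignment as a set of $n$ literals that meets every clause is the textbook encoding of satisfiability as a hitting set problem. Kempe et al. (2003) express coverage by edges of probability one. Replicating part of a graph to create a weight, collecting a count at a sink, and recovering coefficients from a single evaluation are standard in the reliability reductions that go back to Valiant (1979) and Provan and Ball (1983). Our contribution is to combine them into one instance, which we have not found in the literature.

**Paper organization.** Section 2 defines the model and contains the whole proof of the theorem. Section 3 derives the corollaries. Section 4 lists further questions.

## 2 IC model and hardness of influence spread

An instance consists of a directed graph $G=(V,E)$, a rational *propagation probability* $pp(u,v)\in[0,1]$ for each edge, and a seed set $S\subseteq V$. The seeds become active at step 0. A node $u$ that becomes active at step $i$ makes one attempt at step $i+1$ on each inactive out-neighbor $v$. The attempt succeeds with probability $pp(u,v)$, independently of all other attempts, and active nodes stay active. The *influence spread* $\sigma_I(S)$ is the expected number of nodes that are eventually active, including the seeds.

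As usual, a problem is #P-hard if every function in #P can be computed in polynomial time with an oracle for it. The only hardness result we assume is the counting form of Cook's theorem: *computing the number $\#\varphi$ of satisfying assignments of a CNF formula $\varphi$ is #P-complete* (see Valiant 1979).

**Theorem 1** *Computing $\sigma_I(S)$ exactly is #P-hard. This holds even if $S$ is a single node, $G$ is acyclic with no path of more than three edges, and every propagation probability is $1/2$ or $1$.*

*Proof* Let $\varphi$ be a CNF formula in variables $x_1,\dots,x_n$, with $n\ge1$. Append the clauses $x_i\vee\neg x_i$ for $1\le i\le n$, which does not change $\#\varphi$, and let $m$ be the resulting number of clauses. Let $L$ be the set of all $2n$ literals. For $A\subseteq L$, let $c(A)$ be the number of clauses that contain a literal of $A$, and put

$$e(A)=|A|+2n\,c(A),\qquad d=n+2nm .$$

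Since $|A|$ differs from $n$ by less than $2n$, we have $e(A)=d$ exactly when $|A|=n$ and $c(A)=m$. Because of the appended clauses, such a set contains exactly one literal of each variable. These sets are therefore precisely the sets of true literals of the satisfying assignments, and

$$\#\varphi=\bigl|\{A\subseteq L : e(A)=d\}\bigr|. \tag{2.1}$$

The nodes of $G$ are a seed $s$, the literals, a set $R$ of *relays*, and a sink $t$. Each literal has $3n$ relays of its own, and each clause has $6n^2$. The edges go

- from $s$ to each literal, with probability $1/2$;
- from each literal to its own relays and to the relays of every clause containing it, with probability $1$;
- from each relay to $t$, with probability $1/2$.

Let $B=8^n$. The set $A$ of literals activated by $s$ is uniform over the $4^n$ subsets of $L$. Given $A$, exactly $3n|A|+6n^2c(A)=3n\,e(A)$ relays become active, so $t$ stays inactive with probability $2^{-3n\,e(A)}=B^{-e(A)}$. Counting active nodes layer by layer gives

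$$4^n\sigma_I(\{s\})=\sum_{A\subseteq L}\Bigl(1+|A|+3n\,e(A)+1-B^{-e(A)}\Bigr).$$

Hence $-4^n\sigma_I(\{s\})$ differs by an integer from

$$Z=\sum_{A\subseteq L}B^{-e(A)} .$$

In $B^dZ$, the terms with $e(A)<d$ are multiples of $B$. The terms with $e(A)=d$ add up to $\#\varphi<B$, by Eq. 2.1. The remaining terms add up to at most $4^n/B<1$. Since $d\ge1$, it follows that

$$\#\varphi=\lfloor B^dZ\rfloor \bmod B=\bigl\lfloor -4^nB^d\,\sigma_I(\{s\})\bigr\rfloor \bmod B. \tag{2.2}$$

The graph has $O(n^2m)$ nodes, and the numbers involved have polynomially many bits. Thus $\#\varphi$ is obtained in polynomial time from one value of the spread. □

For example, take $\varphi=x_1$, so that $n=1$, $m=2$, $d=5$ and $B=8$. The sets $\emptyset$, $\{\neg x_1\}$, $\{x_1\}$ and $\{x_1,\neg x_1\}$ have $e=0,3,5,6$. Then $4\sigma_I(\{s\})=54-Z$, where $Z=1.001011$ in base 8. The fifth digit after the point is $1=\#\varphi$.

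The reduction reads a digit far to the right of the point, so it concerns exact computation only. Indeed, even the probability of reaching a single node can be efficiently approximated by a randomized algorithm (Feng et al. 2026).

## 3 Consequences of the construction

### 3.1 Uniform IC model

Edges of probability one can be removed by the familiar device of parallel copies, used for instance by Feng and Guo (2023). For this purpose we toss all coins in advance, declaring each edge $(u,v)$ *live* independently with probability $pp(u,v)$. The nodes eventually active are then those reachable from the seeds along live edges (Kempe et al. 2003).

**Corollary 1** *Computing $\sigma_I(S)$ exactly is #P-hard even if $S$ is a single node, the graph is acyclic, and every propagation probability is $1/2$.*

*Proof* Let $G=(V,E)$ be the graph of Theorem 1, and let $\sigma$ be its spread from $s$. Let $h$ be its number of edges of probability one, and put $k=6(|V|+|E|)$. Replace each of these $h$ edges by $k$ two-edge paths through new nodes, giving the new edges probability $1/2$. Call the resulting graph $G'$ and its spread $\sigma'$.

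Each new node has a literal as its only in-neighbor, so it is activated with probability $1/4$. Use the same coins for the edges common to $G$ and $G'$. Except with probability at most $|E|(3/4)^k$, every replaced edge has a path whose two edges are both live. In that case the same nodes of $V$ are activated in both graphs. Therefore

$$\bigl|\sigma'-kh/4-\sigma\bigr|\le |V|\,|E|\,(3/4)^k<2^{-|E|-1}, \tag{3.1}$$

where the last step uses $(3/4)^3<1/2$ and $|V|\,|E|\le2^{|V|+|E|}$. Since $\sigma$ is an integer multiple of $2^{-|E|}$, we recover it by rounding $\sigma'-kh/4$ to the nearest such multiple. □

### 3.2 Independent sets and $s$-$t$ connectedness

The results on which the earlier proofs depend can be read off from the same construction.

**Corollary 2** (Provan and Ball 1983; Valiant 1979) *Counting the independent sets of a bipartite graph is #P-hard. So is counting the edge subsets of a directed graph that contain a path from a given node $s$ to a given node $t$.*

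*Proof* By Eq. 2.2, it suffices to recover $Z$ from each count.

Consider the undirected bipartite graph formed by $L$, $R$ and the edges of $G$ between them. An independent set consists of a set $A\subseteq L$ and any subset of the $|R|-3n\,e(A)$ relays with no neighbor in $A$. There are thus $2^{|R|}Z$ independent sets.

Next, the fraction of edge subsets of $G'$ that contain an $s$-$t$ path is the probability that $t$ is activated in $G'$. By the coupling and the estimate in Eq. 3.1, it differs by less than $2^{-|E|-1}$ from the corresponding probability in $G$. The latter equals $1-4^{-n}Z$ and is an integer multiple of $2^{-|E|}$, so rounding recovers $Z$. □

## 4 Future work

Our graph has $O(n^2m)$ nodes, so the reduction does not give a tight exponential lower bound on running time. It would be interesting to find an equally short reduction of linear size. Another question is whether a similar argument works for the weighted cascade model, where in-degrees determine the probabilities and adding relays changes the probability of every edge into the sink.
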